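# On the compressibility of tensors without spectral separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix with displacement structure may be incompressible if the spectra of its coefficient matrices are poorly separated. We show that this obstruction disappears for tensors of order $d\ge3$. For example, let $\mathcal X\in\mathbb C^{n\times n\times n}$ be the unique solution of a Sylvester equation with normal coefficients and a right-hand side of canonical polyadic (CP) rank $\nu$. Wherever the eigenvalues lie, $\mathcal X$ can be approximated to a relative accuracy of $0<\epsilon<1$ in the Frobenius norm with CP rank $\mathcal O(\nu n^{7/4}(\log n)^2\log(2/\epsilon))$, although the tensor-train and Tucker formats can require order $n^3$ degrees of freedom. Allowing a factor that is logarithmic in the condition number, we also bound the CP rank by a multiple of the square root of the product of the $d$ Zolotarev degrees that control the multilinear rank. This holds for spectral sets of any shape. The square root is optimal for even $d$, and for every $d$ among well-conditioned decompositions.

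## 1. Introduction

Separable differential operators on boxes, as well as Hilbert and Cauchy tensors, lead to multidimensional Sylvester equations

$$
\mathcal X\times_1A^{(1)}+\cdots+\mathcal X\times_dA^{(d)}=\mathcal G,\qquad A^{(j)}\in\mathbb C^{n_j\times n_j}.\tag{1.1}
$$

When $\mathcal G$ has low rank, $\mathcal X$ is said to have displacement structure, and one hopes to replace its $n_1\cdots n_d$ entries by a low rank approximation. Throughout this paper, $d\ge 2$, **the matrices $A^{(j)}$ are normal, (1.1) has a unique solution, and $\mathcal G$ has CP rank at most $\nu$.** We write $\operatorname{rank}_\epsilon(\mathcal X)$ for the smallest complex CP rank of a tensor $\tilde{\mathcal X}$ with $\|\mathcal X-\tilde{\mathcal X}\|_F\le\epsilon\|\mathcal X\|_F$, where $0<\epsilon<1$.

The existing theory rests on separation of the spectra. For $d=2$, Beckermann and Townsend bound the singular values of $\mathcal X$ by Zolotarev numbers [3], and some such hypothesis is needed. If $A^{(1)}=\operatorname{diag}(1,\dots,n)$, $A^{(2)}=\tau I-A^{(1)}$, and $\mathcal G$ is all ones, then $\tau\mathcal X\to I$ as $\tau\to0$. Shi and Townsend apply the matrix result to flattenings and obtain bounds in the tensor-train and Tucker formats [16]; see also [15, 17] for tensor-train bounds. For the CP format, they report finding no nontrivial bound without further assumptions [16, sec. 4.4]. The standard CP bounds come from exponential sums and require the spectrum of the operator in (1.1) to lie in a half-plane that avoids the origin [5, 9, 12].

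In this paper, we ask whether a tensor with displacement structure can be incompressible at all. For $d\ge3$ it cannot. We give three kinds of results, in which $C$ is an absolute constant.

- **Arbitrary spectra:** If $d\ge3$ and $n_1=\cdots=n_d=n\ge2$, then
$$
\operatorname{rank}_\epsilon(\mathcal X)\le C^d\nu\,n^{\alpha_d}(\log n)^2\log(2/\epsilon),
$$
where $\alpha_3=7/4$, $\alpha_4=11/4$, and $\alpha_d=d/2+1$ for $d\ge5$ (see Theorem 4.3). Each exponent is smaller than the trivial one, $d-1$, and the eigenvalues do not appear in the bound.

- **Zolotarev numbers:** Let $\kappa$ be the condition number of (1.1), and let $k_j\le n_j$ be a degree at which the Zolotarev number of the $j$th matricization is at most $1/2$. Then
$$
\operatorname{rank}_\epsilon(\mathcal X)\le C^d\nu\sqrt{k_1\cdots k_d}\,\log(2\kappa)\log(2/\epsilon)
$$
(see Theorem 3.2). When all $k_j=k$, this grows like $k^{d/2}$, whereas converting the Tucker bound of [16] to CP format gives $k^{d-1}$. For $\nu=1$, one more logarithmic factor buys a well-conditioned decomposition (see Theorem 3.3).

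- **Sharpness:** For even $d$ and $\epsilon\le1/8$, there are examples that attain the second bound up to a factor $C^d\log(2k_1\cdots k_d)$. For every $d$, the square root is optimal among well-conditioned decompositions (see section 5).

Several ingredients come from other areas. Lemma 2.1 adapts a hashing argument for the 3SUM problem [6, 14], using almost linear hashing in the style of [2]. That argument, and its extension to real inputs [11], detects exact zeros of a sum. We instead need the reciprocal of the sum to relative accuracy on all scales, and we use a dyadic partition in the spirit of the fast multipole method [13]. Lemma 4.2 is an approximate version of the link between rainbow cycles and dissociated sets in [1], combined with a split into few and many witnesses as in [7].

Our constants are large, so the bounds are asymptotic statements. We do not claim that the exponents $\alpha_d$ are optimal, and we do not know whether the factor $\log(2\kappa)$ can be removed from the second bound.

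### 1.1. Tensor notation

We use $\times_j$ for the mode-$j$ product, $\circ$ for the outer product, and $*$ for the entrywise product, which satisfies $\operatorname{rank}(\mathcal A*\mathcal B)\le\operatorname{rank}(\mathcal A)\operatorname{rank}(\mathcal B)$. The value of $C$ may change between occurrences, so $C^d$ absorbs any fixed power of $d$.

**Diagonal form.** Unitary changes of basis in each mode preserve ranks and Frobenius norms, so we assume that each $A^{(j)}$ is diagonal, with spectrum $\Lambda_j$. We index entries by tuples $x=(x_1,\dots,x_d)$ of eigenvalues, keeping repeated eigenvalues distinct, and set

$$
\sigma=x_1+\cdots+x_d\neq0,\qquad \delta=\min|\sigma|,\qquad \kappa=\max|\sigma|/\delta .
$$

Then $\mathcal X=\mathcal G/\sigma$ entrywise. Therefore,

$$
|\sigma\,\mathcal C-1|\le\epsilon\ \text{ at every entry}\quad\Longrightarrow\quad\operatorname{rank}_\epsilon(\mathcal X)\le\nu\operatorname{rank}(\mathcal C).\tag{1.2}
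$$

**Rounding.** We write $\langle z\rangle$ for the result of rounding the real and imaginary parts of $z$ to the nearest integers, with ties rounded up. We identify Gaussian integers with $\mathbb Z^2$.

### 1.2. Summary of paper

In section 2, we approximate $1/\sigma$ on a single scale. In section 3, we sum over the scales and bring in Zolotarev numbers. In section 4, we remove all dependence on the eigenvalues. Section 5 contains the lower bounds, and section 6 gives worked examples, including the Helmholtz equation.

## 2. Three building blocks

We need a decomposition that locates the entries where $\sigma$ is small, an approximation to $1/\sigma$ on a disk, and a partition that joins the two.

### 2.1. Zero-sum tensors

A tensor that records the solutions of one additive equation has a rank of at most about the square root of its number of entries.

**Lemma 2.1.** *Let $B_1,\dots,B_d\subset\mathbb Z^t$ be finite and nonempty, let $m\in\mathbb Z^t$, and put $N=(|B_1|\cdots|B_d|)^{1/2}$. Let $\mathcal T$ be the indicator tensor of $b_1+\cdots+b_d=m$ on $B_1\times\cdots\times B_d$. Then $\mathcal T$ is a sum of at most $4dN$ rank-1 tensors whose squared Frobenius norms add up to at most $3d\|\mathcal T\|_F^2$.*

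*Proof.* By translating $B_1$, we may assume that $m=0$. If $\|\mathcal T\|_F^2\le N$, we use one term for each nonzero entry.

Otherwise, let $p=\lceil N\rceil$, draw $\theta$ uniformly from $[0,1)^t$, and set $H(b)=\lfloor p\,\theta\cdot b\rfloor$. Let $\mathcal T'$ be the indicator of

$$
H(b_1)+\cdots+H(b_d)\in\{0,-1,\dots,1-d\}+p\mathbb Z .
$$

If $\sum_jb_j=0$, then $\mathcal T'=1$. If $\sum_jb_j\ne0$, then $\theta\cdot\sum_jb_j$ is uniformly distributed modulo $1$, and $\mathcal T'=1$ forces $p\,\theta\cdot\sum_jb_j\in[1-d,d)+p\mathbb Z$. This has probability at most $2d/p$. We can thus fix $\theta$ so that $\mathcal T'-\mathcal T$ has at most $2dN^2/p\le2dN$ nonzero entries, all equal to $1$.

By the discrete Fourier transform and Parseval's identity,

$$
\mathcal T'=\sum_{u=0}^{p-1}c_u\prod_{j=1}^de^{2\pi\mathrm iuH(b_j)/p},\qquad\sum_u|c_u|^2\le d/p .
$$

These $p$ terms have rank at most $1$, and their squared norms add up to at most $dN^2/p\le dN$. We subtract the surplus entries one at a time. This gives at most $p+2dN\le4dN$ terms, whose squared norms add up to at most $3dN\le3d\|\mathcal T\|_F^2$. ∎

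### 2.2. Exponential sums on a disk

**Lemma 2.2.** *There are $\ell\le C\log(2/\epsilon)$ pairs of positive numbers $w_l,t_l$ with $\sum_lw_le^{t_l/4}\le4/3$ and*

$$
\Bigl|(1+u)\sum_{l=1}^\ell w_le^{-t_lu}-1\Bigr|\le\epsilon,\qquad u\in\mathbb C,\quad|u|\le1/4 .
$$

*Proof.* Take the $\ell$-point Gauss–Laguerre rule and let $\mu_p=\sum_lw_lt_l^p$. The rule is exact for $p<2\ell$, so $\mu_p=p!$ for these $p$. Its error is a positive multiple of the $2\ell$th derivative of the integrand at a point of $(0,\infty)$, so $0\le\mu_p\le p!$ for all $p$. Expanding in powers gives $\sum_lw_le^{t_l/4}\le\sum_p4^{-p}=4/3$, and bounds the displayed expression by $\frac54\sum_{p\ge2\ell}4^{-p}\le2\cdot16^{-\ell}$. ∎

### 2.3. Dyadic shells

We partition the entries according to the size of a rounded version of $\sigma$. For $s\in\mathbb Z$, define

$$
[z]_s=\frac{2^s}{4d}\Bigl\langle\frac{4dz}{2^s}\Bigr\rangle,\qquad\sigma_s=\sum_{j=1}^d[x_j]_s,
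$$

and let $\chi_s$ be the indicator tensor of $|\sigma_s|\le2^s$. Since $|\sigma-\sigma_s|\le2^s/4$, we have $\chi_s=1$ when $|\sigma|\le\frac34 2^s$ and $\chi_s=0$ when $|\sigma|>\frac54 2^s$. It follows that $\chi_{s-1}\le\chi_s$. Each entry therefore belongs to exactly one *shell* $\Omega_s=\{\chi_s-\chi_{s-1}=1\}$, and

$$
\tfrac38\,2^s<|\sigma|\le\tfrac54\,2^s\qquad\text{on }\Omega_s.\tag{2.1}
$$

In particular, at most $\log_2\kappa+3$ shells are nonempty.

We call $\lambda\in\Lambda_j$ *active at scale $h$* if it occurs as $x_j$ in an entry with $|\sigma|\le2h$. Let $N_j(h)$ be the number of distinct values of $\langle\lambda/h\rangle$ among these eigenvalues, and put

$$
N(h)=\bigl(N_1(h)\cdots N_d(h)\bigr)^{1/2}.
$$

For a Gaussian integer $m$, let $\mathcal T_{s,m}$ be the indicator that every $x_j$ is active at scale $2^s$ and $\sum_j\langle x_j/2^s\rangle=m$. Repeating slices and adding zero slices does not increase the rank, so Lemma 2.1 gives $\operatorname{rank}(\mathcal T_{s,m})\le4dN(2^s)$.

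**Lemma 2.3.** *For $s\in\mathbb Z$ and $|m|\le2d$, there is a tensor $\Phi_{s,m}$ with the following properties.*

1. *It is a sum of at most $C^d\log(2/\epsilon)$ rank-1 tensors whose maximum entry norms add up to at most $C^d2^{-s}$.*
2. *The tensor $\mathcal C_s=\sum_{|m|\le2d}\mathcal T_{s,m}*\Phi_{s,m}$ vanishes outside $\Omega_s$ and satisfies $|\sigma\mathcal C_s-1|\le\epsilon$ on $\Omega_s$.*

*Moreover, $\operatorname{rank}(\mathcal C_s)\le C^dN(2^s)\log(2/\epsilon)$ and $\operatorname{rank}(\chi_s)\le C^dN(2^s)$.*

*Proof.* Let $h=2^s$. If $\chi_s=1$ at $x$, then every $x_j$ is active and $|\sum_j\langle x_j/h\rangle|\le5/4+d/\sqrt2\le2d$. Hence, exactly one of the tensors $\mathcal T_{s,m}$ with $|m|\le2d$ equals $1$ at $x$.

We record the finer digits of $x$ by

$$
V(x)=\sum_{j=1}^d\Bigl(\langle4dx_j/h\rangle-4d\langle x_j/h\rangle,\ \ \langle8dx_j/h\rangle-8d\langle x_j/h\rangle\Bigr).
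$$

As a point of $\mathbb Z^4$, this lies in the box $[-4d^2,4d^2]^4$, which has $Q=(8d^2+1)^4$ points. For a point $v=(v_1,v_2)$ of the box, the discrete Fourier transform writes the indicator $\mathbf 1_{V=v}$ as an average of $Q$ rank-1 tensors with unimodular entries.

Where $\mathcal T_{s,m}=1$ and $V=v$, we have

$$
\sigma_s=hm+\frac{hv_1}{4d},\qquad\sigma_{s-1}=hm+\frac{hv_2}{8d}=:c .
$$

Thus, $(m,v)$ determines $\chi_s$ and $\chi_{s-1}$. In particular, $\chi_s$ is a sum of some of the products $\mathcal T_{s,m}*\mathbf 1_{V=v}$, which proves the bound on its rank.

Call $v$ admissible for $m$ if $|hm+hv_1/(4d)|\le h$ and $|c|>h/2$. For such $v$, the tensor $u=c^{-1}\sum_j(x_j-[x_j]_{s-1})$ satisfies $|u|\le1/4$ at *every* entry, and $e^{-t_lu}$ has rank $1$. Using Lemma 2.2, we define

$$
\Phi_{s,m}=\sum_{v\text{ admissible}}\mathbf 1_{V=v}*\frac1c\sum_{l=1}^\ell w_le^{-t_lu}.
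$$

This has at most $Q^2\ell$ terms, whose maximum entry norms add up to at most $3Q/h$. On the support of $\mathcal T_{s,m}$, the value of $V$ is admissible exactly on $\Omega_s$, and there $\sigma=c(1+u)$. The second property and the bound on $\operatorname{rank}(\mathcal C_s)$ follow. ∎

Taking $\mathcal C=\sum_s\mathcal C_s$ in (1.2), we obtain

$$
\operatorname{rank}_\epsilon(\mathcal X)\le C^d\nu\log(2/\epsilon)\sum_{s:\ \Omega_s\ne\emptyset}N(2^s).\tag{2.2}
$$

## 3. Compressibility in terms of Zolotarev numbers

### 3.1. Zolotarev numbers

For disjoint sets $E,F\subset\mathbb C$, let

$$
Z_k(E,F)=\inf_f\frac{\sup_E|f|}{\inf_F|f|},
$$

where $f$ ranges over rational functions whose numerator and denominator have degree at most $k$. Following [16], we choose disjoint sets $E_j\supseteq\Lambda_j$ and $F_j\supseteq-\sum_{i\ne j}\Lambda_i$, where the sum is a Minkowski sum. We then choose integers $k_j$ with

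$$
Z_{k_j}(E_j,F_j)\le1/2,\qquad1\le j\le d.\tag{3.1}
$$

No restriction is placed on the shape of the sets. With the smallest sets one can always take $k_j=n_j$, since the characteristic polynomial of $A^{(j)}$ vanishes on $\Lambda_j$.

Under (3.1), the bounds in [16] give multilinear ranks of at most $\nu k_j\lceil\log_2(\sqrt d/\epsilon)\rceil$. The same degrees control the quantities in (2.2), by the classical length–area method.

**Lemma 3.1.** *If (3.1) holds, then $N_j(h)\le Ck_j$ for all $h>0$.*

*Proof.* Rescale so that $h=1$, and write $k=k_j$. Since $1/2<e^{-1/2}$, there is a rational function $f$ of degree at most $k$ with $|f|\le1$ on $E_j$ and $|f|\ge e^{1/2}$ on $F_j$. Let $U=\{1<|f|<e^{1/2}\}$. As $f$ takes each value at most $k$ times,

$$
\int_U|f'/f|^2\,dA\le k\int_{1<|w|<e^{1/2}}|w|^{-2}\,dA=\pi k.\tag{3.2}
$$

An active eigenvalue $\lambda$ is within distance $2$ of $F_j$. Hence, if $b=\langle\lambda\rangle$, the disk $|z-b|\le3$ meets both $E_j$ and $F_j$. Among these centers $b$, select at least $N_j(1)/169$ that are congruent modulo $13$ in both coordinates. The closed disks of radius $6$ around them are disjoint, and at most $2k$ of them contain a zero or a pole of $f$.

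On any other disk, $\log|f|$ is harmonic. By the maximum principle, each circle $|z-b|=t$ with $3\le t\le6$ contains a point where $|f|\le1$ and a point where $|f|\ge e^{1/2}$. The integral of $|f'/f|$ over the part of this circle in $U$ is therefore at least $1/2$. By the Cauchy–Schwarz inequality, the corresponding integral of $|f'/f|^2$ is at least $1/(8\pi t)$.

Integrating in $t$, we find that the disk contributes at least $(\log2)/(8\pi)$ to (3.2). Thus, $N_j(1)\le169(2+8\pi^2/\log2)k$. ∎

### 3.2. The compressibility of tensors in the CP format

We combine Lemma 3.1 with (2.2), in which there are at most $\log_2\kappa+3$ summands.

**Theorem 3.2.** *Suppose that $\mathcal X$ is the unique solution of (1.1), where the $A^{(j)}$ are normal and $\operatorname{rank}(\mathcal G)\le\nu$. If (3.1) holds, then for $0<\epsilon<1$,*

$$
\operatorname{rank}_\epsilon(\mathcal X)\le C^d\nu\sqrt{k_1\cdots k_d}\,\log(2\kappa)\log(2/\epsilon).
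$$

In particular, one may always replace $k_j$ by $n_j$. For an $n\times n\times n$ equation whose condition number is polynomial in $n$, the rank is $\mathcal O(\nu n^{3/2}\log n\log(2/\epsilon))$.

### 3.3. Well-conditioned decompositions

A short CP decomposition can be of little numerical use if its terms are huge and cancel. As in [4], we measure an approximation $\mathcal Y_1+\cdots+\mathcal Y_r$ to $\mathcal X$, with rank-1 terms, by

$$
\Gamma=\Bigl(\sum_{\rho=1}^r\|\mathcal Y_\rho\|_F^2\Bigr)^{1/2}\Big/\,\|\mathcal X\|_F .
$$

**Theorem 3.3.** *Under the assumptions of Theorem 3.2 with $\operatorname{rank}(\mathcal G)=1$, there is an approximation to $\mathcal X$ of relative accuracy $\epsilon$ with $\Gamma\le C^d$ and*

$$
r\le C^d\sqrt{k_1\cdots k_d}\,\log(2\kappa)\log(2/\epsilon)\log(2k_1\cdots k_d/\epsilon).
$$

*Proof.* Let $\mathcal G=g_1\circ\cdots\circ g_d$ and $\mathcal Z_{s,m}=\mathcal G*\mathcal T_{s,m}$ for $|m|\le2d$. For fixed $s$, these tensors have disjoint supports, on which $|\sigma|\le3d\,2^s$. Summing a geometric series at each entry gives

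$$
\sum_{s,m}4^{-s}\|\mathcal Z_{s,m}\|_F^2\le12d^2\|\mathcal X\|_F^2.\tag{3.3}
$$

Fix a nonzero $\mathcal Z=\mathcal Z_{s,m}$ and let $N=N(2^s)$. Split the active part of $g_j$ into pieces $g_{j,b}$ according to $b=\langle\lambda/2^s\rangle$. Discard the zero pieces, and set $a_j(b)=\lfloor\log_2\|g_{j,b}\|_2\rfloor$. Then

$$
\mathcal Z=\sum_{b_1+\cdots+b_d=m}g_{1,b_1}\circ\cdots\circ g_{d,b_d},
$$

and the summands have disjoint supports. Let $\mathcal Z^{(t)}$ collect those with $\sum_ja_j(b_j)=t$, each of which has norm in $[2^t,2^{t+d})$.

We have $\mathcal Z^{(t)}=2^t\,\mathcal T\times_1U_1\cdots\times_dU_d$. Here, $\mathcal T$ is the tensor of Lemma 2.1 for the labels $(b,a_j(b))\in\mathbb Z^3$ and the target $(m,t)$. The matrix $U_j$ has the orthogonal columns $2^{-a_j(b)}g_{j,b}$, so $\|U_j\|_2\le2$. It follows that $\mathcal Z^{(t)}$ is a sum of at most $4dN$ rank-1 tensors whose squared norms add up to at most $3d\,4^d\|\mathcal Z^{(t)}\|_F^2$.

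Let $t_*$ be the largest value of $t$ that occurs. For $0<\eta<1$, put $J=\lceil\log_2(2^dN/\eta)\rceil$ and $\tilde{\mathcal Z}=\sum_{t>t_*-J}\mathcal Z^{(t)}$. We have dropped at most $N^2$ summands, each of norm at most $\eta2^{t_*}/N$. Hence, $\|\mathcal Z-\tilde{\mathcal Z}\|_F\le\eta\|\mathcal Z\|_F$.

Now apply Lemma 2.3 with accuracy $\epsilon/2$ and set $\tilde{\mathcal X}=\sum_{s,m}\tilde{\mathcal Z}_{s,m}*\Phi_{s,m}$, summing over the nonempty shells. The tensors $\mathcal T_{s,m}*\Phi_{s,m}$ have disjoint supports, so (3.3) gives

$$
\|\mathcal X-\tilde{\mathcal X}\|_F\le(\epsilon/2+C^d\eta)\|\mathcal X\|_F .
$$

We take $\eta=C^{-d}\epsilon/2$. Multiplying out the decompositions of $\tilde{\mathcal Z}_{s,m}$ and $\Phi_{s,m}$ gives the stated number of terms, by Lemma 3.1. Their squared norms add up to at most $C^d\sum_{s,m}4^{-s}\|\mathcal Z_{s,m}\|_F^2$, so $\Gamma\le C^d$ by (3.3). ∎

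## 4. Compressibility for arbitrary spectra

Theorem 3.2 deteriorates as (1.1) approaches a singular equation. To remove $\kappa$, we must limit the number of scales that need separate treatment. In this section, $n_1=\cdots=n_d=n\ge2$, and a *signed sum* is a linear combination with coefficients in $\{0,\pm1\}$.

### 4.1. Counting scales

**Lemma 4.1.** *The moduli of the signed sums of $\rho\ge1$ complex numbers meet at most $C\rho\log(2\rho)$ of the intervals $[2^s,2^{s+1})$.*

*Proof.* Select every other interval among those that are met. This gives signed sums $w_1,\dots,w_q$ with $0<|w_{l+1}|<|w_l|/2$, so their $2^q$ subset sums are distinct. Each subset sum is an integer combination of the original numbers with coefficients in $[-q,q]$. Thus, $2^q\le(2q+1)^\rho$, which implies that $q\le C\rho\log(2\rho)$. ∎

Every value of $\sigma$ is a signed sum of the $dn$ eigenvalues. By (2.1), at most $Cdn\log(2dn)$ shells are nonempty. Since $N(h)\le n^{d/2}$, inequality (2.2) gives

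$$
\operatorname{rank}_\epsilon(\mathcal X)\le C^d\nu\,n^{d/2+1}\log n\,\log(2/\epsilon).\tag{4.1}
$$

This is a saving for $d\ge5$, but not for $d=3$ or $d=4$.

### 4.2. Third-order tensors

Let $d=3$, and call the $3n$ eigenvalues *nodes*. The idea is that a node involved in many small values of $\sigma$ is nearly determined by a short list of other nodes.

Fix an integer $1\le D\le n$. The slice of $\sigma$ through a node $v$ is an $n\times n$ matrix. Let $a(v)$ be the smallest $a$ such that this matrix has $D$ entries of modulus at most $a$, no two in the same row or column. By König's theorem, its entries of modulus less than $a(v)$ are covered by fewer than $D$ rows and columns. These rows and columns are fibers of the tensor.

We use the following result [1, Thm. 1.1]: *there is an absolute constant $C$ such that every properly edge-colored graph on $p\ge3$ vertices with average degree at least $C\log p\log\log p$ has a cycle whose edges have distinct colors.* Such a cycle is called rainbow.

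**Lemma 4.2.** *For $j=1,2,3$, there is a set $R_j$ of at most $C(n/D)(\log n)^2$ nodes of mode $j$ such that every node $v$ of mode $j$ is within $2n\,a(v)$ of a signed sum $\hat v$ of $R_j$.*

*Proof.* Take $j=1$, and visit the nodes in nondecreasing order of $a$. Add $v$ to $R_1$ unless it is within $2n\,a(v)$ of a signed sum of the nodes already added. It remains to bound $|R_1|$.

Form a bipartite multigraph on the $2n$ nodes of the other two modes. For each $v\in R_1$, insert the $D$ entries that define $a(v)$ as edges of color $v$. Each color class is a matching, so the coloring is proper.

Suppose that there is a rainbow cycle, possibly consisting of two parallel edges, with colors $v_1,\dots,v_{2q}$ in cyclic order. In the alternating sum of the corresponding entries of $\sigma$, the nodes of modes 2 and 3 cancel. Hence,

$$
|v_1-v_2+\cdots-v_{2q}|\le\sum_la(v_l)\le2n\,a(v),
$$

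where $v$ is the last of these colors to have been added. This contradicts the rule for adding $v$. The graph is therefore simple and has no rainbow cycle, so its average degree $|R_1|D/n$ is at most $C(\log n)^2$. ∎

The residuals $v-\hat v$ can still occupy many scales. On most of them, however, $1/\sigma$ essentially depends on a single node, and we can treat many shells at once.

**Theorem 4.3.** *Let $d\ge3$ and $n\ge2$. Suppose that $\mathcal X\in\mathbb C^{n\times\cdots\times n}$ is the unique solution of (1.1), where the $A^{(j)}$ are normal and $\operatorname{rank}(\mathcal G)\le\nu$. Then, for $0<\epsilon<1$,*

$$
\operatorname{rank}_\epsilon(\mathcal X)\le C^d\nu\,n^{\alpha_d}(\log n)^2\log(2/\epsilon),
$$

*where $\alpha_3=7/4$, $\alpha_4=11/4$, and $\alpha_d=d/2+1$ for $d\ge5$.*

*Proof.* The case $d\ge5$ is (4.1). For $d=3$, we construct a tensor $\mathcal C$ as in (1.2). The case $d=4$ then follows by treating each of the $n$ slices with $x_4$ fixed as a third-order problem.

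Let $L=\log(2/\epsilon)$ and $D=\lceil n^{3/4}(\log n)^2L\rceil$. If $D>n$, then $\mathcal C=1/\sigma$ has rank at most $n^2\le nD$, and we are done. Otherwise, apply Lemma 4.2, put $v'=v-\hat v$, and list the $3n$ nodes in nondecreasing order of $|v'|$.

*Exceptional fibers.* We declare the following fibers to be exceptional:

- for each node $v$, the fewer than $D$ fibers that cover the entries of its slice with $|\sigma|<a(v)$;
- each fiber obtained by fixing two nodes, from different modes, whose positions in the list differ by less than $D$.

There are at most $6nD$ of them, so any tensor supported on their union has rank at most $6nD$. At this additional cost, we can correct all errors on that union. It is therefore enough to approximate $1/\sigma$ at the remaining entries, which we call *regular*. At a regular entry,

$$
|x_j'|\le2n\,a(x_j)\le2n|\sigma|,\qquad j=1,2,3.\tag{4.2}
$$

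*Marked shells.* Call a positive number *special* if it is the modulus of a signed sum of $R_1\cup R_2\cup R_3$, or if it equals $|v'|$ for a node whose position is a multiple of $D$. By Lemmas 4.1 and 4.2, the special numbers meet at most $C(n/D)(\log n)^3$ dyadic intervals. Mark $s$ if

$$
I_s=\bigl[\epsilon2^s/16,\ 9n\,2^s\bigr]
$$

contains a special number. The number $K$ of marked integers satisfies

$$
K\le C(n/D)(\log n)^3\log(2n/\epsilon)\le C(n/D)(\log n)^4L .
$$

For each marked $s$, we use the tensor $\mathcal C_s$ of Lemma 2.3, which has rank at most $Cn^{3/2}L$.

*Unmarked shells.* Restrict $s$ to a finite range that includes all nonempty shells. The unmarked integers in this range form at most $K+1$ runs of consecutive integers. For a run $s_1\le s\le s_2$, the union $I$ of the $I_s$ is an interval with no special number. The nodes with $|v'|\in I$ therefore occupy fewer than $D$ consecutive positions, and a regular entry contains at most one of them.

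Consider a regular entry in $\Omega_s$, with $s$ in the run, and write

$$
\sigma=w+x_1'+x_2'+x_3',\qquad w=\hat x_1+\hat x_2+\hat x_3 .
$$

By (2.1) and (4.2), $|w|\le7n|\sigma|\le9n\,2^s$. Since $|w|$ is zero or special, we must have $|w|<\epsilon2^s/16$. Similarly, each $|x_j'|$ is at most $9n\,2^s$, so it either lies in $I$ or is smaller than $\epsilon2^s/16$.

If none of the $|x_j'|$ lay in $I$, then $|\sigma|<2^s/4$, contrary to (2.1). Thus, exactly one node $v$ of the entry has $|v'|\in I$, and

$$
|\sigma-v'|<3\epsilon2^s/16<\epsilon|\sigma|/2 .
$$

This gives $|\sigma/v'-1|\le\epsilon$. Define $\phi(v)=1/v'$ if $|v'|\in I$, and $\phi(v)=0$ otherwise. The tensor

$$
(\chi_{s_2}-\chi_{s_1-1})*\bigl(\phi(x_1)+\phi(x_2)+\phi(x_3)\bigr)
$$

vanishes outside the shells of the run and has the required accuracy at their regular entries. By Lemma 2.3, its rank is at most $Cn^{3/2}$.

Adding the three contributions, we find that

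$$
\operatorname{rank}(\mathcal C)\le6nD+C(K+1)n^{3/2}L\le Cn^{7/4}(\log n)^2L.\qquad∎
$$

The tensors $\mathcal C$ behind Theorems 3.2 and 4.3 do not depend on $\mathcal G$. Hence, the same bounds with $\nu=1$ also count the Kronecker products needed to approximate the inverse of the operator in (1.1) to relative accuracy $\epsilon$ in the spectral norm.

## 5. Sharpness of the square root

We embed iterated matrix multiplication in a tensor with displacement structure. The flattening argument for even cycles [8] and the nuclear norm argument for matrix multiplication [10] then provide lower bounds.

Take positive integers $m_1,\dots,m_d$, and set

$$
m_0=m_d,\qquad M=m_1\cdots m_d,\qquad b_j=m_1\cdots m_{j-1},\qquad b_0=b_d,\qquad\tau=\frac1{200M}.
$$

Index mode $j$ by pairs $(\alpha_j,\beta_j)$ with $0\le\alpha_j<m_{j-1}$ and $0\le\beta_j<m_j$, and let $P_j=b_j\beta_j-b_{j-1}\alpha_j$. With $\alpha_{d+1}=\alpha_1$, we have

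$$
P:=\sum_jP_j=\sum_jb_j(\beta_j-\alpha_{j+1}),\qquad|P|\le M-1 .
$$

By uniqueness of mixed radix expansions, $P=0$ exactly when $\beta_j=\alpha_{j+1}$ for all $j$. Let $\mathcal M$ be the indicator of $P=0$. It has $M$ ones among its $M^2$ entries.

### 5.1. Well-conditioned decompositions in every order

**Theorem 5.1.** *For every $d\ge2$, there is an equation (1.1) with real diagonal coefficients, $\operatorname{rank}(\mathcal G)=1$, $\kappa\le29M^2$, and $k_j=n_j=m_{j-1}m_j$, such that every $r$-term approximation of relative accuracy $1/2$ satisfies*

$$
r\,\Gamma^2\ge M/5=\sqrt{k_1\cdots k_d}\,/5 .
$$

*Proof.* Use the eigenvalues $P_1+7\tau,P_2,\dots,P_d$, and let $\mathcal G$ be all ones. Then $7\tau\le|\sigma|\le M$, which bounds $\kappa$. We have $\mathcal W:=7\tau\mathcal X=\mathcal M+\mathcal E$, where $\mathcal E$ vanishes on the support of $\mathcal M$ and has entries of modulus at most $7/(193M)$. Thus, $\|\mathcal E\|_F\le0.04$ and $\|\mathcal W\|_F\le1.001\sqrt M$.

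View the factors of a rank-1 tensor as $m_{j-1}\times m_j$ matrices $U_j$. Its pairing with $\mathcal M$ is $\operatorname{tr}(U_1\cdots U_d)$, whose modulus is at most $\prod_j\|U_j\|_F$. If $\mathcal Y=\sum_\rho\mathcal Y_\rho$ approximates $\mathcal W$ to relative accuracy $1/2$, then

$$
0.499M\le M-\sqrt M\,\|\mathcal W-\mathcal Y\|_F\le|\langle\mathcal M,\mathcal Y\rangle|\le\sum_\rho\|\mathcal Y_\rho\|_F\le1.001\,\Gamma\sqrt{rM}.
$$

The result follows by squaring. ∎

### 5.2. Arbitrary decompositions in even order

For even $d$, no condition on $\Gamma$ is needed, and the dependence on $\nu$ and $\epsilon$ is sharp at the same time.

**Theorem 5.2.** *Let $d$ be even, $\nu\ge1$, and $0<\epsilon\le1/8$. There is an equation (1.1) with diagonal coefficients, $\operatorname{rank}(\mathcal G)\le\nu$, and $\kappa\le29M^2$, for which (3.1) holds with $k_j=2m_{j-1}m_j$ and*

$$
\operatorname{rank}_\epsilon(\mathcal X)>\tfrac12\,\nu M\lfloor\log_8(1/\epsilon)\rfloor .
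$$

*Proof.* First let $\nu=1$ and let $\mathcal G$ be all ones. Put $q=\lfloor\log_8(1/\epsilon)\rfloor$ and $\zeta=e^{2\pi\mathrm i/q}$. Add indices $0\le l,l'<q$ to modes 1 and 2, respectively, and use the eigenvalues

$$
P_1+8\tau\zeta^l,\qquad P_2-\tau\zeta^{l'},\qquad P_3,\ \dots,\ P_d .
$$

Again, $7\tau\le|\sigma|\le M$.

*The Zolotarev numbers.* Take the smallest sets $E_j$ and $F_j$. For $j\ge3$, condition (3.1) holds because $|\Lambda_j|\le k_j$. For $j=1,2$, let $\Pi$ be the set of values of $P_j$, and let $\rho=8$ or $\rho=1$, respectively. Each point of $E_j$ is at distance $\rho\tau$ from a point of $\Pi$, and each point of $F_j$ is at distance $8\tau/\rho$ from an integer.

Set $g(z)=\sum_{y\in\Pi}\rho\tau/(z-y)$. On $E_j\cup F_j$, the terms for which $y$ is not the nearest integer contribute at most $8M\tau/(1-8\tau)<0.05$. Hence, $0.95\le|g|\le1.05$ on $E_j$, while at each point of $F_j$ either $|g|\ge7.95$ or $|g|\le0.175$. The function $g+1/g$ has degree at most $2|\Pi|\le k_j$. Its modulus is at most $2.01$ on $E_j$ and at least $5.5$ on $F_j$, which proves (3.1).

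*The rank.* Flatten $\tau\mathcal X$ into a matrix $W$, with the odd modes as rows and the even modes as columns. The rows are indexed by $(\gamma,l)$ and the columns by $(\gamma',l')$, where $\gamma$ and $\gamma'$ each take $M$ values and $P=0$ exactly when $\gamma=\gamma'$. With $w=P/\tau+8\zeta^l$, the entries are

$$
\frac1{w-\zeta^{l'}}=\sum_{p=0}^{q-1}\frac{(8/w)^{p+1}}{1-w^{-q}}\cdot8^{-p-1}\zeta^{pl'} .
$$

This is a factorization $W=B(I_M\otimes V)$, where $V_{p,l'}=8^{-p-1}\zeta^{pl'}$ has smallest singular value $8^{-q}\sqrt q$.

The diagonal blocks of $B$ have entries $\zeta^{-l(p+1)}/(1-8^{-q})$, so their singular values are at least $\sqrt q$. In the other blocks, $|w|\ge192M$ and the entries have modulus at most $2(24M)^{-p-1}$. Together, these blocks have Frobenius norm at most $\sqrt q/10$. Therefore, all $Mq$ singular values of $W$ are at least $0.9\,q\,8^{-q}\ge0.9\,q\epsilon$.

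On the other hand, $\|W\|_F^2\le Mq^2/49+q^2/191^2\le Mq^2/36$. A matrix of rank at most $Mq/2$ is thus at squared distance at least $0.4Mq^3\epsilon^2>\epsilon^2\|W\|_F^2$ from $W$. Since flattening does not increase the rank, the claim follows for $\nu=1$.

For general $\nu$, take the direct sum of $\nu$ copies of the equation. The spectra are unchanged, and the flattening consists of $\nu$ diagonal copies of $W$ padded with zeros. The same estimate applies. ∎

Here $\sqrt{k_1\cdots k_d}=2^{d/2}M$, so Theorem 3.2 is attained up to a factor $C^d\log(2M)$. For odd $d$, appending a trivial mode gives a lower bound with exponent $(d-1)/2$ when the degrees are bounded by a common $k$. Without a constraint on $\Gamma$, we have not determined the optimal exponent between $(d-1)/2$ and $d/2$ in that case.

## 6. Worked examples

We consider two tensors: (1) one that the CP format compresses although the other two formats do not, and (2) the solution of a discretized Helmholtz equation.

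### 6.1. A Cauchy tensor with large multilinear rank

In Theorem 5.1, take $d=3$ and $m_1=m_2=m_3=m$, so that $n=m^2$. Then $\mathcal M$ is the $m\times m$ matrix multiplication tensor, and each of its matricizations has $n$ equal singular values.

An approximation to $\mathcal W$ of relative accuracy $1/2$ is within $0.55\|\mathcal M\|_F$ of $\mathcal M$. All three of its matricizations therefore have rank greater than $n/2$. It follows that the Tucker format needs at least $n^3/8$ degrees of freedom, and the tensor-train format needs at least $n^3/4$ in any ordering of the modes. In contrast, Theorem 3.2 shows that $\mathcal O(n^{5/2}\log n\log(2/\epsilon))$ suffice in the CP format.

### 6.2. Tensor solution of a discretized Helmholtz equation

For a Poisson equation, or whenever all the eigenvalues are positive, an active eigenvalue lies in $(0,2h]$ and $N_j(h)\le3$. For fixed $d$, inequality (2.2) then recovers the familiar exponential sum bound $\mathcal O(\nu\log(2\kappa)\log(2/\epsilon))$.

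Now consider $-\nabla^2u-\omega^2u=f$ on $[-1,1]^3$ with zero Dirichlet conditions. Second-order finite differences with spacing $2/n$ give (1.1) with

$$
A^{(j)}=\frac{n^2}4\operatorname{tridiag}(-1,2,-1)-\frac{\omega^2}3I\in\mathbb R^{(n-1)\times(n-1)} .
$$

We assume that $1\le\omega\le n$, that the sampled right-hand side has rank at most $\nu$, and that the distance $\delta$ from $\omega^2$ to the spectrum of the negative discrete Laplacian is positive.

The eigenvalues of $A^{(j)}$ are $\mu_i-\omega^2/3$, where $\mu_i=n^2\sin^2(\pi i/(2n))\in[i^2,n^2]$. An eigenvalue can be active at scale $h$ only if $\mu_i\le\omega^2+2h$. Hence,

$$
N_j(h)\le\min\bigl\{(\omega^2+2h)^{1/2},\ \omega^2/h+4\bigr\}.
$$

By (2.1), the nonempty shells have $4\delta/5\le2^s<8n^2$. There are $\mathcal O(\log(2+\omega/\delta))$ of them with $2^s\le\omega$, and each contributes $\mathcal O(\omega^{3/2})$ to the sum in (2.2). The others contribute $\mathcal O(\omega^{3/2}+\log n)$ in total. We conclude that

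$$
\operatorname{rank}_\epsilon(\mathcal X)\le C\nu\bigl(\omega^{3/2}\log(2+\omega/\delta)+\log n\bigr)\log(2/\epsilon).
$$

For comparison, storing the indefinite block of low-frequency coefficients one fiber at a time takes order $\omega^2$ terms. With a fixed number of grid points per wavelength, fixed $\nu$, and $1/\delta$ at most polynomial in $\omega$, the solution can be stored with $\mathcal O(n^{5/2}\log n\log(2/\epsilon))$ degrees of freedom.

## References

[1] N. Alon, M. Bucić, L. Sauermann, D. Zakharov, and O. Zamir, *Essentially tight bounds for rainbow cycles in proper edge-colourings*, arXiv:2309.04460.

[2] I. Baran, E. D. Demaine, and M. Pătraşcu, *Subquadratic algorithms for 3SUM*, Algorithmica, 50 (2008).

[3] B. Beckermann and A. Townsend, *On the singular values of matrices with displacement structure*, SIAM J. Matrix Anal. Appl., 38 (2017).

[4] G. Beylkin and M. J. Mohlenkamp, *Algorithms for numerical analysis in high dimensions*, SIAM J. Sci. Comput., 26 (2005).

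[5] D. Braess and W. Hackbusch, *Approximation of $1/x$ by exponential sums in $[1,\infty)$*, IMA J. Numer. Anal., 25 (2005).

[6] M. L. Carmosino, J. Gao, R. Impagliazzo, I. Mihajlin, R. Paturi, and S. Schneider, *Nondeterministic extensions of the strong exponential time hypothesis and consequences for non-reducibility*, ITCS, 2016.

[7] T. M. Chan, V. Vassilevska Williams, and Y. Xu, *Fredman's trick meets dominance product: Fine-grained complexity of unweighted APSP, 3SUM counting, and more*, STOC, 2023.

[8] M. Christandl and J. Zuiddam, *Tensor surgery and tensor rank*, Comput. Complexity, 28 (2019).

[9] W. Dahmen, R. DeVore, L. Grasedyck, and E. Süli, *Tensor-sparsity of solutions to high-dimensional elliptic partial differential equations*, Found. Comput. Math., 16 (2016).

[10] H. Derksen, *On the nuclear norm and the singular value decomposition of tensors*, Found. Comput. Math., 16 (2016).

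[11] N. Fischer and J. Schmidt, *Preprocessed 3SUM: From reals to integers*, arXiv:2610.21961.

[12] L. Grasedyck, *Existence and computation of low Kronecker-rank approximations for large linear systems of tensor product structure*, Computing, 72 (2004).

[13] L. Greengard and V. Rokhlin, *A fast algorithm for particle simulations*, J. Comput. Phys., 73 (1987).

[14] S. Kasliwal, A. Polak, and P. Sharma, *3SUM in preprocessed universes: Faster and simpler*, arXiv:2410.16784.

[15] D. Kressner and A. Uschmajew, *On low-rank approximability of solutions to high-dimensional operator equations and eigenvalue problems*, Linear Algebra Appl., 493 (2016).

[16] T. Shi and A. Townsend, *On the compressibility of tensors*, SIAM J. Matrix Anal. Appl., 42 (2021); arXiv:1812.09576.

[17] C. Xiao, K. Tang, and Z. Zhu, *Provable low-rank tensor-train approximations in the inverse of large-scale structured matrices*, arXiv:2501.07210.
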